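# Encore SGD: The Price of Reproducibility in Asynchronous Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-optimal parallel SGD methods use whichever gradients arrive first. Their output therefore depends on worker timing, even when the data and the random seed are fixed. We determine, up to universal constants, how much slower a method must be in the worst case if its output may not depend on timing.

Consider smooth nonconvex optimization with $n$ workers of arbitrary time-varying speeds. Let $B\asymp\sigma^2/\varepsilon^2$ and $m=\min\{n,B\}$. When speeds are independent of the assigned jobs, reproducibility multiplies the number of computation rounds by $\Theta(1+\frac mB\log^*m)$, where $\log^*$ is the iterated logarithm. When speeds may react to the jobs, the factor is $\Theta(1+\frac nB\log(1+m^2/n))$, which can be of order $B$. One method, Encore SGD, attains both bounds without knowing the speeds. The lower bounds cover all randomized methods, even those that are only approximately reproducible with probability one half. Their proof shows that, in high dimension, two executions can agree on a stationary point only by completing the same long sequence of large sets of gradient computations.

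## 1 Introduction

Parallel training must cope with workers that slow down, stall and recover. Rennala SGD (Tyurin and Richtárik, 2023) and Ringmaster ASGD (Maranjyan et al., 2025) keep the gradients that arrive promptly and discard the others. This gives optimal time complexity, even when speeds change arbitrarily (Tyurin, 2025). It also lets the cluster decide which samples enter each update, so a second run with the same data and seed returns a different model.

Exact replay is useful for debugging and auditing, and large training systems are engineered to provide it (Chowdhery et al., 2023). Synchronous SGD with fixed shards is reproducible, but one stalled worker stops it. Reassigning unfinished samples avoids the stall at the cost of duplicated work. A method could also try to avoid both costs by coding, rounding, pipelining, or running ahead and reconciling afterwards. We therefore ask:

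> *What is the optimal time complexity of parallel stochastic optimization when the output must not depend on worker timing?*

We answer this question in the worst case over speed profiles, for every number of workers. Time is counted in *rounds*, where a round is the time the cluster needs to compute $B$ gradients. Without reproducibility, $K\asymp L\Delta/\varepsilon^2$ rounds suffice.

**Table 1.** Number of rounds divided by $K$, up to constants, with $m=\min\{n,B\}$.

| Method | Reproducible | Timing | Rounds$/K$ |
|---|---|---|---|
| Rennala SGD | no | oblivious | $1$ |
| Minibatch SGD, fixed shards | yes | oblivious | unbounded |
| Minibatch SGD, collection routine of Tyurin et al. (2024) | yes | fixed speeds | $1+\frac mB\log m$ |
| Encore SGD and matching lower bound **[new]** | yes | oblivious | $1+\frac mB\log^*m$ |
| Encore SGD and matching lower bound **[new]** | yes | adaptive | $1+\frac nB\log(1+\frac{m^2}n)$ |

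### 1.1 Contributions

- **A reproducible method for arbitrary speeds.** Encore SGD returns exactly the output of minibatch SGD on a fixed sample sequence. It attains both new bounds in Table 1 simultaneously (Theorem 4.1).
- **Matching lower bounds.** No randomized method does better (Theorem 4.2). We make no span or zero-respecting assumption, and we constrain only the final output. We know of no earlier separation in time complexity between reproducible and unrestricted methods.
- **Agreement forces common computations.** On our hard instances, the output determines a deep dependency graph of oracle calls. Any execution that reproduces the output must complete those calls in order (Lemma C.2).

### 1.2 Related work

**Time complexity.** We use the universal computation model of Tyurin (2025), who proved that Rennala SGD is optimal in it among zero-respecting methods. Begunov and Tyurin (2026) show that synchronous methods with backup workers are often nearly optimal. Those methods also select gradients by arrival order. The closest upper bound is due to Tyurin et al. (2024, Theorem 1). Given fixed bounds on the computation times, they collect $B$ prescribed gradients in the time needed for $O(B+m\log m)$ arbitrary ones. Our random assignment rule is theirs.

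**Reproducibility.** Ahn et al. (2022) bound the deviation between runs of convex optimization methods with inexact oracles. Replicable learning (Impagliazzo et al., 2022) requires equal outputs on independent samples, which is costly in high dimension (Hopkins et al., 2024). In our formulation the samples are shared and only the timing changes. Separating the logical batch from the hardware is an established systems technique (Or et al., 2022). Gradient coding (Tandon et al., 2017) recovers a prescribed sum despite a bounded number of stragglers.

**Task allocation and hard instances.** Completing prescribed tasks on unreliable processors is the Write-All problem. Balanced assignment and its logarithmic overhead come from that literature (Kanellakis and Shvartsman, 1992; Buss et al., 1996). Iterated logarithms are familiar from parallel hashing and load balancing (Matias and Vishkin, 1991; Lenzen and Wattenhofer, 2011). Lower bounds for these problems do not apply directly, because an optimizer has no prescribed tasks. Showing that reproducibility creates such tasks is our main step. It is similar in spirit to the common-information theorem of Gács and Körner (1973). Our hard instance uses the chain principle of Carmon et al. (2020) and, following Arjevani et al. (2023), puts most of the noise on the next link.

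## 2 Preliminaries and setup

### 2.1 Function and oracle assumptions

We minimize a function $f$ on a Euclidean space, starting from $x_0=0$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** The samples $\xi_1,\xi_2,\dots$ are i.i.d. The oracle $g$ is measurable and satisfies $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Throughout,
$$
K=\lceil4L\Delta/\varepsilon^2\rceil,\qquad B=\max\{1,\lceil2\sigma^2/\varepsilon^2\rceil\},\qquad m=\min\{n,B\},
$$
$$
\Phi_{\rm ob}=1+\frac mB\log^*m,\qquad \Phi_{\rm ad}=1+\frac nB\log\Big(1+\frac{m^2}n\Big).
$$
Here $\log^*m$ is the number of applications of $\log_2$ needed to bring $m$ to at most $1$.

### 2.2 Distributed computation model

A *job* is a pair $(x,j)$. Any worker can compute it, and the answer is $g(x,\xi_j)$.

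Worker $i$ has a locally integrable power $v_i(t)\ge0$, with $\sum_i\int_0^\infty v_i=\infty$. It holds one job at a time. A job started at time $t$ is answered at the first $t'$ with $\int_t^{t'}v_i=1$. Communication is instantaneous, and cancelling a job discards its progress.

A *method* is any measurable rule that assigns and cancels jobs and eventually returns a point. It may use a random seed, past answers and past powers. Timing is *oblivious* if the powers are independent of the seed and the samples. It is *adaptive* if they may depend on the samples and on the jobs assigned so far.

Define
$$
S_M(t)=\min\Big\{t'\ge t:\ \sum_{i=1}^n\Big\lfloor\int_t^{t'}v_i\Big\rfloor\ge M\Big\},\qquad t_0=0,\qquad t_j=S_B(t_{j-1}).
$$
The map $S_M(t)$ is nondecreasing in $M$ and $t$. The *number of rounds* $N$ of an execution is the least $j$ such that it has returned by time $t_j$. Rennala SGD takes one step per round and needs at most $K$ rounds.

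**Definition 2.3.** A method is *reproducible* if, for each instance, sample sequence and seed, it returns the same point under all powers for which it terminates.

## 3 Encore SGD method

The samples of every batch are fixed in advance. The server keeps the set $U$ of unanswered sample indices and collects them in *passes*, which alternate between two rules:

- The **random rule** gives an idle worker a uniformly random element of $U$.
- The **balanced rule** gives it an element of $U$ currently held by the fewest workers.

Simultaneous events are processed in worker order.

**Algorithm 1 (Encore SGD).** For $k=0,\dots,K-1$:

1. Set $U=\{kB+1,\dots,(k+1)B\}$.
2. While $U\ne\emptyset$, run a pass. Use the random rule in odd passes of this batch and the balanced rule in even passes.
   - Cancel all running jobs.
   - Whenever a worker is idle, give it $(x_k,j)$, with $j\in U$ chosen by the rule.
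   - When $g(x_k,\xi_j)$ arrives, store it and remove $j$ from $U$.
   - End the pass after $m$ answers, counting duplicates, or when $U=\emptyset$.
3. Set $x_{k+1}=x_k-\frac1{LB}\sum_{j=kB+1}^{(k+1)B}g(x_k,\xi_j)$, summing in index order.

Return $x_{\hat k}$, where $\hat k$ is uniform on $\{0,\dots,K-1\}$ and is drawn from the seed at the start.

**Special cases.** If speeds are constant but unknown, a simpler method suffices. Spend one round on dummy jobs and count how many of the first $B$ answers came from each worker. Then give each worker that many samples of every batch. This is reproducible and takes at most $K+1$ rounds, so any unbounded price is caused by changing speeds.

**Other update rules.** The collection procedure does not depend on step 3. The time bounds below apply equally to $K$ steps of any deterministic minibatch update, including Adam and Muon.

## 4 Theoretical analysis

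### 4.1 Upper bounds

**Theorem 4.1 (Time complexity of Encore SGD; proof in Appendix B).** *Under Assumptions 2.1 and 2.2, Algorithm 1 is reproducible and satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. Moreover:*

1. *Under oblivious timing, $\mathbb EN\le49K\Phi_{\rm ob}$.*
2. *Under any timing, $N\le17K\Phi_{\rm ad}$ in every execution.*

*Proof sketch.* A random pass reduces $u$ missing samples to at most $ue^{-m/u}$ in expectation. Once $u\le m$, the ratio $m/u$ grows like a tower of exponentials. In a balanced pass, a sample answered while $u$ are missing has at most $\lceil n/u\rceil$ copies, which limits the wasted work.

**Discussion.** Both factors are constant when $n\log n\le B$. At $n=B$ they are of order $\log^*n$ and $\log n$. For $n\ge B^2$ they are of order $\log^*B$ and $B$.

### 4.2 Lower bounds

**Theorem 4.2 (Lower bound for all randomized methods; proof in Appendix C).** *There are universal constants $c,C>0$ with the following property. Suppose $\min\{m,K\}\ge C$. Choose oblivious or adaptive timing, and let $\Phi$ be $\Phi_{\rm ob}$ or $\Phi_{\rm ad}$ accordingly.*

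*For every method there are an instance satisfying Assumptions 2.1 and 2.2 and a random timing process of the chosen type such that two executions, with the same seed and samples and independent timing randomness, satisfy*
$$
\mathbb P\Big(\max\{N_1,N_2\}\le cK\Phi,\quad \|\nabla f(\hat x_1)\|\le4\varepsilon,\quad \|\hat x_1-\hat x_2\|\le\frac{\varepsilon}{LK^2B^2}\Big)\le\frac1{10}.
$$
*The dimension of the instance is polynomial in $n$, $K$ and $B$.*

*Proof sketch.* The objective hides a chain of $\Theta(K)$ vectors, and every answer carries Gaussian noise. The first point to approach a new hidden vector must correlate with the noise of $\Omega(B)$ earlier answers. Another execution can produce that point only after obtaining every one of those answers. The first execution thus defines sets of tasks that the second must complete in sequence. These sets are independent of the second execution's timing randomness, so a task-allocation lower bound applies to them.

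**Corollary 4.3.** *Let $\min\{m,K\}\ge C$. Among reproducible methods with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, the optimal worst-case expected number of rounds is $\Theta(K\Phi_{\rm ob})$ for oblivious timing and $\Theta(K\Phi_{\rm ad})$ for adaptive timing. The same holds if two executions need only agree within $\varepsilon/(LK^2B^2)$ with probability $1/2$.*

*Proof.* Theorem 4.1 gives the upper bounds. By Markov's inequality, $\|\nabla f(\hat x_1)\|>4\varepsilon$ has probability at most $1/16$. Theorem 4.2 then gives
$$
\mathbb P(\max\{N_1,N_2\}>cK\Phi)\ge\tfrac12-\tfrac1{16}-\tfrac1{10}>\tfrac13 .
$$
Since $N_1$ and $N_2$ have the same law, $\mathbb EN_1\ge cK\Phi/6$. ∎

**Discussion.** If $m<C$, both factors are bounded by a constant, so Theorem 4.1 already matches the unrestricted rate.

The separation also holds in seconds. The proof rules out agreement by a time of order $K\Phi B/m$. Rennala SGD gives distinct samples to all workers. For such assignments our two hard timing processes coincide, and by Lemma A.3(a) it finishes in $O(KB/m)$ expected time.

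For adaptive timing with $n\ge B^2$, a reproducible method needs $\Omega(KB)$ rounds. In effect it gains one useful gradient per round.

## 5 Conclusion

Under arbitrary oblivious timing, reproducibility costs at most an iterated logarithm, and this cost is unavoidable. Under adaptive timing it can remove the entire benefit of parallelism. Executing fixed minibatches with suitable duplication is worst-case optimal in both settings.

The lower bounds use high dimension and an oracle that is discontinuous in $x$, as the bounded-variance model permits. They do not settle the price for smooth sample losses or for much coarser agreement between outputs. We also assume that a job has the same answer on every worker, and we do not charge for communication.

## A Auxiliary lemmas

### A.1 From passes to rounds

**Lemma A.1.** *The first $M$ passes of Algorithm 1 take at most $\lceil4mM/B\rceil$ rounds.*

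*Proof.* Workers are never idle, so a pass starting at $t$ ends by $S_m(t)$. Let $J=\max\{1,\lfloor B/(2n)\rfloor\}$, and note that $J\ge B/(4m)$. By monotonicity, it suffices to show that $J$ passes starting at $t$ end by $S_B(t)$.

If $B<2n$, then $J=1$ and the claim follows from $m\le B$. Otherwise $m=n$. Once the total work $\sum_i\int v_i$ in a pass reaches $2n$, the sum of its integer parts is at least $n$, so the pass has ended. Hence $J$ passes have ended when the total work first reaches $2nJ\le B$. This happens by time $S_B(t)$. ∎

### A.2 The hard function

Fix smooth nonincreasing functions $A,G:[0,\infty)\to[0,\infty)$ with
$$
A=1\text{ on }[0,\tfrac14],\qquad A=0\text{ on }[\tfrac12,\infty),\qquad G'=-1\text{ on }[0,25],\qquad G=0\text{ on }[26,\infty).
$$
Let $h_1,\dots,h_T\in\mathbb R^d$. For $x=(x^1,\dots,x^T)\in(\mathbb R^d)^T$, put $y_0=0$, $y_k=\|x^k-h_k\|^2$ and $P(z)=\frac12(\|z\|-2)_+^2$. Define the function and the *level* of a point by
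$$
F(x)=\sum_{k=1}^T\big[P(x^k)-A(y_{k-1})G(y_k)\big],\qquad \operatorname{lev}(x)=\max\{0\le k\le T:\ y_k<\tfrac12\}.
$$
With the convention $G(y_{T+1})=0$, the $k$th block of the gradient is
$$
\nabla_kF(x)=a_k(x)(x^k-h_k)+\nabla P(x^k),\qquad a_k=-2A(y_{k-1})G'(y_k)-2A'(y_k)G(y_{k+1}).
$$

**Lemma A.2.** *There is a universal integer $\ell\ge1$ such that:*

*(a) $\nabla F$ is $\ell$-Lipschitz, $F(0)-\inf F\le\ell T$, and $0\le a_k\le\ell$.*

*(b) If $a_k(x)\ne0$, then $y_k\le26$ and $\operatorname{lev}(x)\ge k-1$.*

*(c) If $\|h_k\|\le2$ for all $k$ and $\|\nabla F(x)\|\le1$, then $\operatorname{lev}(x)=T$.*

*Proof.* The functions $A(\|z-h\|^2)$ and $G(\|z-h\|^2)$ have values, gradients and Hessians bounded independently of $d$ and $h$. Each block occurs in at most two products, and $\nabla P$ is $1$-Lipschitz. Also $F(0)\le0$ and $F\ge-TG(0)$. This gives (a). Part (b) follows from the supports of $A$ and $G$.

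For (c), suppose some $y_k>1/4$, and take the first such $k$. Then $A(y_{k-1})=1$.

If $\|x^k\|\le3$, then $y_k\le25$ and $a_k\ge2$. Since $\langle\nabla P(x^k),x^k-h_k\rangle\ge0$, we get $\|\nabla_kF\|\ge2\sqrt{y_k}>1$.

If $\|x^k\|>3$, then $\langle\nabla_kF,x^k/\|x^k\|\rangle\ge\|x^k\|-2>1$.

Both cases contradict $\|\nabla F(x)\|\le1$. Thus $y_T\le1/4$. ∎

### A.3 The hard timing processes

Call the interval $(t-1,t]$ *tick* $t$. During a tick, each worker has power $1$ and is called *live*, or has power $0$. At the start of the tick, each worker holds a *key* from a countable set. The keys may depend arbitrarily on the timing coins of earlier ticks. A key is live if a live worker holds it. Put
$$
p=\min\{\tfrac12,B/n\},\qquad \mu=np\in[m/2,m].
$$

- **Oblivious process.** In each tick, every worker is live independently with probability $p$.
- **Adaptive process.** In each tick, every key gets an independent Bernoulli$(p)$ coin. If some key has at least $\mu/400$ holders, select one such key by a fixed rule and make exactly its holders live. Otherwise, a worker is live exactly when its key's coin is $1$.

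A tick is *full* if at least $\mu/400$ workers are live.

**Lemma A.3.** *Fix $c_0\in(0,\frac14]$ and an integer $b\in[c_0B,B]$. Let $m$ exceed a constant depending only on $c_0$. For either process, with the corresponding $\Phi$, the following hold conditionally on the past.*

*(a) The expected number of distinct live keys in a tick is at most $\mu$. The tick is full with probability at least $0.99$.*

*(b) There is a deterministic integer $1\le r\le B$ with $\mu r/B\ge c_0(\Phi-1)/16$ and the following property. For any fixed $b$ keys, the probability that each is live at least once in the next $r$ ticks is at most $1/(400\mu r)$.*

*Proof.* (a) If a key is selected, the tick is full and has one live key. In every other case, the number of live workers has mean $\mu$ and variance at most $\mu^2/400$, provided $\mu\ge400$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $0.01$.

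For (b) we use the Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ for sums of independent Bernoulli variables.

*Oblivious process.* Let $q_0=1/c_0$ and $q_{i+1}=16^{q_i}$. Let $r$ be the largest index with $q_r\le\sqrt\mu$. Initially $b\ge\mu/q_0$ keys have not been live in the window.

Suppose $u\ge\mu/q_i$ such keys remain, and key $\kappa$ has $n_\kappa$ holders. These keys fail to be live independently, with probabilities $(1-p)^{n_\kappa}\ge4^{-pn_\kappa}$. By Jensen's inequality, the expected number remaining after the tick is at least
$$
u\,4^{-\mu/u}\ge\frac{\mu}{q_i4^{q_i}}\ge\frac{2\mu}{q_{i+1}} .
$$
For $i<r$, at least $\mu/q_{i+1}$ therefore remain, except with probability $e^{-\sqrt\mu/4}$. So the probability that all keys become live is at most $re^{-\sqrt\mu/4}$. Since $r\le\sqrt\mu$, this is at most $1/(400\mu r)$ for large $m$.

For $q\ge4$ we have $16^q\le2^{2^q}$. Also $q_{r+2}\ge2q_{r+1}^2\ge m$. Hence $\log^*m\le\log^*q_0+2(r+2)$. For large $m$ this gives $r\ge\frac14\log^*m$, and so $\mu r/B\ge(\Phi_{\rm ob}-1)/8$.

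*Adaptive process.* Let $r=\lfloor\log(1+bp)/(4p)\rfloor\le b/4$. The expression inside the floor decreases in $p$, so it is at least $\frac12\log(1+b/2)\ge1$.

Let $X$ count the keys, among the given $b$, whose $r$ coins are all zero. Such a key can be live only by being selected, and at most $r$ keys are selected. So all $b$ keys can become live only if $X\le r$. The variable $X$ is binomial. Using $\log(1+z)\le z/\sqrt{1+z}$,
$$
\mathbb EX\ge be^{-2pr}\ge\frac b{\sqrt{1+bp}}\ge\max\{4r,\sqrt b\}.
$$
Thus $\mathbb P(X\le r)\le e^{-\sqrt b/8}$. This is at most $1/(400\mu r)$ for large $m$, because $\mu r\le B^2$ and $b\ge c_0B$.

Finally, $bp\ge c_0m^2/(2n)$, so concavity of the logarithm gives
$$
\frac{\mu r}B\ge\frac n{8B}\log(1+bp)\ge\frac{c_0}{16}(\Phi_{\rm ad}-1).\qquad∎
$$

## B Proof of Theorem 4.1

**Reproducibility and accuracy.** By induction, $x_k$ is a function of $\xi_1,\dots,\xi_{kB}$ alone. Hence the output does not depend on the powers. Smoothness and Assumption 2.2 give
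$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac1{2L}\mathbb E\|\nabla f(x_k)\|^2+\frac{\sigma^2}{2LB}.
$$
Summing over $k$ yields $\mathbb E\|\nabla f(\hat x)\|^2\le2L\Delta/K+\sigma^2/B\le\varepsilon^2$.

**Oblivious timing.** Condition on the powers and on the history before a random pass that starts with $|U|=u$. Until the pass ends, the start and finish times of its jobs do not depend on the draws. Consider the first $m$ jobs that would be answered. A sample that survives the pass was available at each of these $m$ draws and was missed by all of them. At each draw it had conditional probability at least $1/u$ of being chosen. The number $u'$ of survivors therefore satisfies
$$
\mathbb Eu'\le u(1-1/u)^m\le ue^{-m/u}.
$$

If $u>m$, the expected decrease is at least $m/2$. A batch thus has at most $2B/m$ such passes in expectation.

If $u\le m$, put $q=m/u\ge1$. This quantity never decreases within a batch. By Markov's inequality, with probability at least $1/2$ the pass raises it to at least $qe^q/2$. Call such a pass successful. Two successes give $q>2$, and each further success raises $q$ to at least $2^q$. After $2+\log^*m$ successes we have $q>m$, which means $U=\emptyset$.

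The expected number of random passes per batch is therefore at most
$$
2B/m+4+2\log^*m\le6(B/m)\Phi_{\rm ob}.
$$
Including balanced passes at most doubles the count. Lemma A.1 gives $\mathbb EN\le48K\Phi_{\rm ob}+1$.

**Arbitrary timing.** Give a sample *rank* $u$ if it is removed when $|U|=u$. Suppose this happens in a balanced pass. Every job issued for the sample in that pass is still running just before its removal. When the last of them was issued, at most $n-1$ jobs were running and $|U|\ge u$. So the pass issued at most $\lfloor(n-1)/u\rfloor+1=\lceil n/u\rceil$ jobs for this sample.

Every answer in a pass belongs to a sample removed in that pass. Give rank $u$ the weight $\min\{1,\lceil n/u\rceil/m\}$. A balanced pass that receives $m$ answers then removes weight at least $1$. Using $\min\{1,z\}\le2z/(1+z)$, the total weight of a batch is at most
$$
\frac Bm+\sum_{u=1}^m\min\Big\{1,\frac n{mu}\Big\}\le\frac Bm+\int_0^m\frac{2\,du}{1+mu/n}=\frac Bm+\frac{2n}m\log\Big(1+\frac{m^2}n\Big).
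$$
Only the last pass of a batch can receive fewer than $m$ answers. The number of passes per batch is thus at most two plus twice the total weight, which is at most $4(B/m)\Phi_{\rm ad}$. Lemma A.1 gives $N\le16K\Phi_{\rm ad}+1$. ∎

## C Proof of Theorem 4.2

### C.1 The instance

Set
$$
\lambda=\frac{4\ell\varepsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{16\ell^2\varepsilon^2}\Big\rfloor,\qquad s^2=\frac{\sigma^2}{32\varepsilon^2},\qquad b=\Big\lceil\frac{s^2}{512\ell^2}\Big\rceil .
$$
For large $C$ we have $T=\Theta(K)$, $61\le T\le K/64$ and $s\ge1$. We also have $c_0B\le b\le B$ with $c_0=2^{-16}\ell^{-2}$. Take $r$ from Lemma A.3 and put
$$
R=\Big\lfloor\frac{(T-1)\max\{r,b/\mu\}}{60}\Big\rfloor,\qquad Q=50\mu R,\qquad \eta=\frac1{16\ell TQ},\qquad \theta=\frac\eta6 .
$$
Draw $h_1,\dots,h_T$ independently from $\mathcal N(0,I_d/d)$. Partition $(\mathbb R^d)^T$ into countably many cubes of diameter at most $\eta/4$.

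A sample $\xi$ contains a variable $\omega$, uniform on $[0,1)$. At a point $x$, define the rounded coefficients
$$
\hat a_k=\lfloor Ta_k(x)+\omega\rfloor/T .
$$
They satisfy $\mathbb E\hat a_k=a_k$ and $0\le\hat a_k\le\ell$, and $\hat a_k=0$ whenever $a_k=0$.

The *label* of $x$ consists of its cube, the vector $\hat a$ and $\operatorname{lev}(x)$. For each of the countably many labels, $\xi$ also contains independent vectors $Z_1,\dots,Z_T\sim\mathcal N(0,I_d/d)$. Using the vectors for the label of $x$, define
$$
\tilde g_k(x,\xi)=\hat a_k(x^k-h_k)+\nabla P(x^k)+s_kZ_k,\qquad s_k=\begin{cases}s,&k=\operatorname{lev}(x)+1,\\1/T,&\text{otherwise.}\end{cases}\tag{1}
$$
This is unbiased for $\nabla F(x)$. By Lemma A.2(b), its variance is at most $s^2+27/T\le2s^2$.

The instance is
$$
f(x)=\frac{L\lambda^2}\ell F(x/\lambda),\qquad g(x,\xi)=4\varepsilon\,\tilde g(x/\lambda,\xi).
$$
It satisfies Assumptions 2.1 and 2.2 for every value of $h=(h_1,\dots,h_T)$. Since $Q\le TB^2$, the tolerance $\varepsilon/(LK^2B^2)$ is at most $\lambda\eta/4$.

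From now on we work with $F$ and $\tilde g$. In these coordinates, the event in the theorem implies
$$
\|\nabla F(\hat x_1)\|\le1,\qquad\|\hat x_1-\hat x_2\|\le\eta/4.\tag{2}
$$

The *key* of a job $(x,j)$ is $j$ together with the label of $x$ under $\xi_j$. A key $\kappa$ has a level, coefficients $\hat a^\kappa_k$ and $s^\kappa_k$, and noise vectors $Z^\kappa_k$. We run the timing process of Section A.3 with these keys. An idle worker is treated as holding the job $(0,1)$, also after the method has returned.

### C.2 What an execution can correlate with

Call the jobs held at time $t-1$, after the method acts, the *probes* of tick $t$. Powers are at most $1$, so any job answered in tick $t$ is a probe of a worker that is live in that tick. The probes of tick $t$ are therefore functions of the seed, the earlier powers, and the oracle values at earlier live probes.

A *point* of an execution is the location of a probe in ticks $1,\dots,R$, or its output. We assign the output to tick $R+1$ and replace it by $0$ if the method has not returned by time $R$. For a point $x$, let $I(x)$ be the set of keys that were live in the same execution before the tick of $x$. Let $\mathcal K$ be the set of keys live in either execution in ticks $1,\dots,R$.

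**Lemma C.1.** *For some $d$ polynomial in $n,K,B$, the following hold with probability at least $49/50$, for every block $k$ and every point $x$ of either execution:*

*(i) $0.99\le\|h_k\|\le1.01$, and $\sum_{\kappa\in\mathcal K}\langle z,Z_k^\kappa\rangle^2\le2\|z\|^2$ for all $z\in\mathbb R^d$.*

*(ii) $|\langle x^k,Z_k^\kappa\rangle|\le\theta\|x^k\|$ for every $\kappa\in\mathcal K\setminus I(x)$.*

*(iii) $|\langle x^k,W_k\rangle|\le\theta\|x^k\|$, where $W_k=h_k+\sum_{\kappa\in I(x)}(\hat a_k^\kappa/s_k^\kappa)Z_k^\kappa$.*

*Proof.* Run the first execution for $R$ ticks and then the second. List the distinct live keys in order of first appearance. Each new key is determined by $h$, the seed, the rounding variables, the timing coins, and the noise of keys already listed. Its own noise is therefore fresh. After padding, the listed noises form an i.i.d. Gaussian sequence $Z^{(1)},\dots,Z^{(2nR)}$, independent of $h$ and the seed. Part (i) follows from concentration of Gaussian norms and Gram matrices.

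A *pattern* records whether each of the $2nR$ probes is live. For each live probe it also records the rounded coefficients, the level, and the position of its key in the list. We require probes with the same position to have the same coefficients and level. The number of patterns is $\exp(O(nRT\log(nRT)))$, independently of $d$.

Fix a pattern, without conditioning on its occurrence. Simulate both executions with the powers it prescribes, and answer live probes by (1) with the coefficients, levels and noise positions it prescribes. Block $k$ of such an answer is
$$
\hat a_k^{(i)}x^k+\nabla P(x^k)+Y_k^{(i)},\qquad Y_k^{(i)}=s_k^{(i)}Z_k^{(i)}-\hat a_k^{(i)}h_k .
$$
By induction over ticks, each simulated point $x$ is a function of the seed and $(Y^{(i)})_{i\in I}$. The set $I$ of positions is fixed by the pattern.

For $i\notin I$, the vector $Z_k^{(i)}$ is independent of these variables. So is $W_k$. Indeed, it is jointly Gaussian with the $Y^{(i)}$, it is independent of their other blocks, and for $i\in I$,
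$$
\operatorname{Cov}(W_k,Y_k^{(i)})=\Big(\frac{\hat a_k^{(i)}}{s_k^{(i)}}\,s_k^{(i)}-\hat a_k^{(i)}\Big)\frac{I_d}d=0 .
$$
Given $x$, each inner product in (ii) and (iii) is thus a centered Gaussian with variance at most $\|x^k\|^2(1+2nR\ell^2T^2)/d$. It violates its bound with probability at most
$$
2\exp\Big(-\frac{\theta^2d}{2(1+2nR\ell^2T^2)}\Big).
$$
For a large enough polynomial $d$, a union bound covers all patterns, points, blocks and positions. The true executions coincide with the simulation for the pattern that actually occurs. ∎

### C.3 Agreement forces common computations

Let $V$ be the set of keys live in the first execution in ticks $1,\dots,R$. For a point $x$ of the first execution with level $k\ge1$, define its *parents* by
$$
\operatorname{Par}(x)=\{\kappa\in I(x):\ \hat a_k^\kappa\ne0,\ \ |\langle x^k,Z_k^\kappa\rangle|>\eta\}\subseteq V .
$$

**Lemma C.2.** *Suppose the conclusions of Lemma C.1 hold and $|V|\le Q$. Let $x$ be a point of the first execution with level $k\ge1$.*

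*(a) It has at least one parent, and every parent has level at least $k-1$. If all parents have level $k-1$, there are at least $b$ of them.*

*(b) If $x'$ is a point of the second execution and $\|x-x'\|\le\eta/4$, then $\operatorname{Par}(x)\subseteq I(x')$.*

*Proof.* (a) Lemma A.2(b) gives the bound on the levels. Since $\|x^k-h_k\|^2<1/2$, part (i) gives $\|x^k\|\le2$ and $\langle x^k,h_k\rangle\ge1/4$. Apply (iii), and use $\hat a_k^\kappa/s_k^\kappa\le\ell T$ for the keys that are not parents:
$$
\frac14\le2\theta+Q\ell T\eta+\sum_{\kappa\in\operatorname{Par}(x)}\frac{\hat a_k^\kappa}{s_k^\kappa}|\langle x^k,Z_k^\kappa\rangle| .
$$
The first two terms total at most $1/8$. The sum is therefore at least $1/8$, and a parent exists.

If all parents have level $k-1$, then $s_k^\kappa=s$ for each of them. Cauchy–Schwarz and (i) give
$$
\frac18\le\frac\ell s\sqrt{8|\operatorname{Par}(x)|},
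$$
so $|\operatorname{Par}(x)|\ge b$.

(b) By (i), $\|Z_k^\kappa\|\le\sqrt2$. For a parent $\kappa$,
$$
|\langle x'^k,Z_k^\kappa\rangle|>\eta-\sqrt2\,\eta/4>3\theta\ge\theta\|x'^k\| .
$$
Part (ii) now forces $\kappa\in I(x')$. ∎

For $\kappa\in V$ of positive level, define $\operatorname{Par}(\kappa)$ as the parents of the first live probe with key $\kappa$ in the first execution. Probes with the same key lie in the same cube. So, under the hypotheses of Lemma C.2, the second execution can probe $\kappa$ by tick $R$ only after all of $\operatorname{Par}(\kappa)$ has been live in it.

### C.4 Final assembly of the bound

Let $\mathcal E$ be the event that all of the following hold:

- both executions return by time $R$, and (2) holds;
- the conclusions of Lemma C.1 hold;
- $|V|\le Q$.

We show that $\mathbb P(\mathcal E)\le1/50$.

**Ordering the levels.** For $0\le k\le T-1$, let $\tau_k$ be the first tick in which the second execution probes a key of $V$ with level at least $k$.

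On $\mathcal E$, Lemma A.2(c) shows that $\hat x_1$ has level $T$. By Lemma C.2, it has a parent of level at least $T-1$, and that parent was live in the second execution. Hence $\tau_{T-1}\le R$.

Fix $1\le k\le T-1$, and let $\kappa$ attain $\tau_k$. Its parents were live in the second execution before tick $\tau_k$, so they all have level below $k$. Lemma C.2(a) then shows that $\kappa$ has level exactly $k$ and has at least $b$ parents, all of level $k-1$. Thus, on $\mathcal E$:

> $(\ast)$ For each $1\le k\le T-1$, some key of $V$ at level $k$ has at least $b$ parents. They all have level $k-1$, and each is live in the second execution during ticks $\tau_{k-1},\dots,\tau_k-1$.

**The case $b/\mu\ge r$.** By $(\ast)$, $|V|\ge(T-1)b>Q$. So $\mathcal E$ is empty.

**The case $b/\mu<r$.** Now $Q\le(T-1)\mu r$. Call a level in $\{1,\dots,T-1\}$ *thin* if it contains at most $2\mu r$ keys of $V$. On $\mathcal E$, at least half of these levels are thin.

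Call level $k$ *fast* if $\tau_{k-1}\le R$ and some key of $V$ at level $k$ has at least $b$ parents, each of which is live in the second execution during the $r$ ticks starting with $\tau_{k-1}$.

Condition on $h$, the samples, the seed and the first execution's timing coins. This fixes $V$, the thin levels and all parent sets. Only the second execution's coins remain random. The event $\{\tau_{k-1}=t\}$ depends only on its coins from ticks before $t$, so Lemma A.3(b) applies from tick $\tau_{k-1}$. By a union bound over its keys, a thin level is fast with probability at most
$$
\frac{2\mu r}{400\mu r}=\frac1{200}.
$$
By Markov's inequality, with probability at least $49/50$, fewer than $(T-1)/4$ levels are both thin and fast. If $\mathcal E$ also held, then $(\ast)$ would give $\tau_k-\tau_{k-1}>r$ for more than $(T-1)/4$ levels. Then $\tau_{T-1}>(T-1)r/4>R$, a contradiction. Hence $\mathbb P(\mathcal E)\le1/50$.

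**From ticks to rounds.** By Lemma A.3(a) and Markov's inequality, $\mathbb P(|V|>Q)\le1/50$. Likewise, each execution has at least $R/2$ full ticks by time $R$, except with probability $1/50$.

An interval with integer endpoints that contains $\lceil400B/\mu\rceil\le401B/\mu$ full ticks supplies at least $B$ whole units of work. By monotonicity of $S_B$, an execution with $R/2$ full ticks therefore has $t_j\le R$ for $j=\lfloor\mu R/(802B)\rfloor$. Moreover,
$$
\frac{\mu R}B\ge\frac{T-1}{120}\max\Big\{\frac{\mu r}B,\frac bB\Big\}\ge\frac{c_0(T-1)}{120}\max\Big\{\frac{\Phi-1}{16},\,1\Big\}.
$$
Since $T=\Theta(K)$ and $K\ge C$, we get $j\ge cK\Phi$ for a universal $c>0$. Such an execution returns by time $R$ whenever it uses at most $cK\Phi$ rounds.

The event in Theorem 4.2 is thus contained in the union of five events: $\mathcal E$, the failure of Lemma C.1, the event $|V|>Q$, and a shortage of full ticks in each of the two executions. Each has probability at most $1/50$, for a total of $1/10$. This probability averages over $h$, so some fixed $h$ satisfies the same bound. ∎
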